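\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sFDP}{\operatorname{sFDP}}
\newcommand{\dd}{\,\mathrm d}

\title{The logarithmic cost of smoothing BH under stable FDR control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

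\begin{abstract}
A continuous allocation can change almost completely when the p-values
barely move. We ask how insensitive a report can be while controlling
the stable false discovery rate (sFDR). Consider deterministic rules
that control sFDR at level $\alpha$ under superuniform nulls and
positive regression dependence, and that give a full unit to every
Benjamini--Hochberg (BH) rejection at level $\alpha e^{-\eps}$. We
measure sensitivity by the sup-norm Lipschitz constant from log
p-values to allocations. For fixed $\alpha$ and $\eps\to0$, the best
bound that holds for every number $m$ of hypotheses has order
$\eps^{-1}\log(1/\eps)$. For $\alpha\leq1/2$, the lower and upper bounds
hold with leading constants $.247$ and $.368$. The upper bound comes
from a new single-sort procedure, whereas the Lipschitz constant of
Stable-BH grows at least linearly in $m$. The logarithm persists under
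independence for permutation-equivariant rules when
$\alpha\leq\eps^2$ and $m\geq\eps^{-2}$. It disappears if BH is replaced
by e-BH, or if only the number of BH rejections must be matched.
\end{abstract}

\section{Introduction}

Small changes to an analysis move all of its p-values at once. A new
normalization or variance estimate may multiply each p-value by its own
factor close to one. Changing the nominal level of BH has the same
effect as multiplying them by a common factor. A binary report must
sometimes jump under such changes, but a graded report can respond
gradually.

\citet{Ramdas26} introduced the stable false discovery rate (sFDR) to
give graded reports an error guarantee, and constructed continuous
versions of BH. Section~7.4 of that paper shows that a valid continuous
rule cannot dominate BH at the same level, and that domination is
possible at any lower level. This leaves open how gradual the response
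can be. Continuity alone says little: with $7{,}129$ hypotheses, the
continuous rule suggested there can reduce all but one allocation from
$1$ to below $.03$ when the p-values increase by $0.1\%$
(Example~\ref{ex:stablebh}).

We determine the best possible rate. Let $L_m(\alpha,\eps)$ be the
smallest sup-norm Lipschitz constant, in the log p-values, of a
deterministic rule on $m$ hypotheses that controls sFDR at $\alpha$
under positive regression dependence and assigns one to every BH
rejection at $\alpha e^{-\eps}$. A linear ramp between the two levels
has slope $1/\eps$, which suggests that $L_m$ has this order. In fact,
for every fixed $\alpha\in(0,1)$, as $\eps\downarrow0$,
\begin{equation}\label{eq:main}
 (c_\alpha-o(1))\frac{\log(1/\eps)}{\eps}
 \leq\liminf_{m\to\infty}L_m(\alpha,\eps)
 \leq\sup_m L_m(\alpha,\eps)
 \leq\Bigl(\frac1e+o(1)\Bigr)\frac{\log(1/\eps)}{\eps}.
\end{equation}
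The constant $c_\alpha>0$ is explicit and exceeds $.247$ when
$\alpha\leq1/2$.

The lower bound assumes neither monotonicity nor symmetry of the rule.
Its logarithm comes from the denominator of the stable false discovery
proportion. Error control links the allocations that a group of
borderline hypotheses receives beside sets of clear discoveries of
different sizes. There are about $\log(1/\eps)$ relevant scales of size,
and each uses up part of the gap between the two levels. The upper
bound is attained by a recursion on the sorted p-values. In the
numerical setting above, its allocations move by at most $.05$,
whatever the number of hypotheses.

\paragraph{Related work.}
The metric, the averaging of BH over a band of levels, and the
obstruction at $\eps=0$ are due to \citet{Ramdas26}, which is the
closest work. Its Lipschitz bound for the continuous lift grows
linearly in $m$. Fuzzy decisions appear earlier in \citet{GM05} and
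\citet{KL09}. Weighted selection frequencies are used for binary FDR
control by \citet{Dai23} and \citet{RB24}. Measuring perturbations of
p-values multiplicatively follows \citet{DSZ21}, who study randomized
procedures for differential privacy. Our validity proof rests on the
dependency-control lemma of \citet{BR08}. To cover asymmetric rules in
the lower bound, we use the theorem of \citet{Austin16} that sup-norm
Lipschitz functions are close to functions of boundedly many
coordinates.

\paragraph{Paper outline.}
Section~\ref{sec:setup} defines sensitivity and examines Stable-BH.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two sides of
\eqref{eq:main}. Section~\ref{sec:indep} treats independent p-values at
small levels. Section~\ref{sec:nolog} gives two nearby problems with no
logarithm, and Section~\ref{sec:discussion} lists what remains open.

\section{Allocations and their sensitivity}\label{sec:setup}

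We take p-values to be positive. A \emph{rule} is a deterministic
measurable map $a:(0,1]^m\to[0,1]^m$, with total $s(a)=\sum_i a_i$. For
a true-null set $N$, its stable false discovery proportion is
\[
 \sFDP_N(a)=\frac{\sum_{i\in N}a_i}{1\vee s(a)},
\]
and its sFDR is $\E[\sFDP_N(a(\bm P))]$. Setting some null allocations
to zero cannot increase the stable FDP.

Null p-values are \emph{superuniform} if $\Prob(P_i\leq u)\leq u$ for
$i\in N$ and $u\in[0,1]$. The vector $\bm P$ is \emph{PRDS} if
$\Prob(\bm P\in D\mid P_i=u)$ is nondecreasing in $u$ for each $i\in N$
and each measurable increasing set $D$ \citep{BY01}. Under these
assumptions, Proposition~3.6 of \citet{BR08} and its proof give
\begin{equation}\label{eq:BR}
 \E\left[\frac{\one\{P_i\leq cV(\bm P)\}}{V(\bm P)}\right]\leq c
 \qquad(i\in N,\ c>0)
\end{equation}
for every measurable, positive, coordinatewise nonincreasing $V$. We
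call a rule \emph{valid at $\alpha$} if its sFDR is at most $\alpha$
under all such laws and null sets. Our p-value procedures need only
\eqref{eq:BR}, so they are also valid under the weaker form of PRDS used
by \citet{Ramdas26}.

At level $\lambda$, BH \citep{BH95} rejects the $K_\lambda$ smallest
p-values, where
\[
 K_\lambda=\#\{j:q_{(j)}\leq\lambda\},\qquad
 q_{(j)}=\min_{k\geq j}\frac{mp_{(k)}}{k}.
\]
Both $\log p_{(j)}$ and $\log q_{(j)}$ are one-Lipschitz functions of
$\log p$ in the sup norm. Throughout, $0<\beta<\alpha<1$ and
$\eps=\log(\alpha/\beta)$.

\begin{definition}[Sensitivity]
The sensitivity of a rule is
\[
 \Lip(a)=\sup_{p\ne p'}
 \frac{\max_i|a_i(p)-a_i(p')|}{\max_i|\log p_i-\log p_i'|}.
\]
A rule \emph{retains BH at $\beta$} if it assigns one to every
level-$\beta$ BH rejection. We write $L_m(\alpha,\eps)$ for the infimum
of $\Lip(a)$ over rules that are valid at $\alpha$ and retain BH at
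$\beta$.
\end{definition}

\begin{example}[Sensitivity of Stable-BH]\label{ex:stablebh}
Take a level band $[\lambda_0,\lambda_1]$ and put
$\Delta=\log(\lambda_1/\lambda_0)$. When $K_{\lambda_0}\geq1$, Stable-BH
and its one-sided version \citep[Sections~6 and~7.4]{Ramdas26} return
\[
 a_{(j)}=\frac{d_j}{d_1},\qquad
 d_j=\int_{\lambda_0}^{\lambda_1}
 \frac{\one\{j\leq K_\lambda\}}{\lambda K_\lambda}\dd\lambda .
\]
Let $m\geq2$, $p_1=\lambda_0/(2m)$, and
$p_2=\cdots=p_m=\lambda_0e^\eta$ with $0\leq\eta\leq\Delta$. Within the
band, $K_\lambda=1$ below $\lambda_0e^\eta$ and $K_\lambda=m$ from that
level on. Hence
\[
 a_2=\cdots=a_m=\frac{\Delta-\eta}{\Delta+(m-1)\eta}.
\]
Differentiating at $\eta=0$ gives $\Lip(a)\geq m/\Delta$. For the
suggested one-sided band $[.8\alpha,.95\alpha]$ and the $m=7{,}129$
probes of that paper's leukemia study, this exceeds $41{,}000$. At
$e^\eta=1.001$ the displayed allocation is about $.023$.
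\end{example}

The following lemma lets us work with sorted p-values.

\begin{lemma}[From ranks to hypotheses]\label{lem:ranks}
Suppose a rule gives the $j$th smallest p-value an allocation $a_{(j)}$
that depends only on the sorted vector, and $a_{(j)}=a_{(j+1)}$ whenever
$p_{(j)}=p_{(j+1)}$. If each $a_{(j)}$ is $L$-Lipschitz in $\log p$,
then $\Lip(a)\leq L$. If each $a_{(j)}$ is nonincreasing in $p$, so is
each $a_i$.
\end{lemma}
\begin{proof}
Split the segment from $\log p$ to $\log p'$ into finitely many closed
pieces, on each of which one permutation sorts the coordinates. By the
condition on ties, $a_i$ equals a single $a_{(j)}$ on each piece. Add
the changes over the pieces.
\end{proof}

\section{Lipschitz-BH from a single sort}\label{sec:upper}

The procedure starts from a linear ramp in the log entry level
$\log q_{(j)}$. It then pulls each value toward the mean allocation of
the earlier ranks, with a strength determined by the evidence at that
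rank and later ones.

\begin{center}
\fbox{\begin{minipage}{.93\textwidth}
\textbf{Lipschitz-BH}\par\smallskip
\textbf{Inputs.} P-values; levels $\beta<\alpha$; constants
$w,G,\gamma>0$ with $w+\log(1+1/G)<\eps$. Put
\[
 H=\frac{\alpha}{1+1/G},\qquad
 \kappa=\frac{\log(1+G/\gamma)}{\log\{H/(\beta e^w)\}},
\]
and require $\kappa\geq1$.
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{Ramp.} Set
$f_j=1\wedge\{w^{-1}\log(\beta e^w/q_{(j)})\}_+$.
\item \textbf{Scan backward.} Set
\[
 g_k=\gamma\left\{\left(\frac{Hk}{mp_{(k)}}\right)^{\kappa}-1\right\}_+,
 \qquad b_j=\max_{k\geq j}\frac{g_k}{k}.
\]
\item \textbf{Scan forward.} For $j=1,\ldots,m$, return
\begin{equation}\label{eq:recursion}
 a_{(j)}=\frac{f_j+b_j\sum_{i<j}a_{(i)}}{1+(j-1)b_j}.
\end{equation}
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Validity and sensitivity]\label{thm:upper}
Lipschitz-BH is permutation equivariant and nonincreasing in the
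p-values. It retains BH at $\beta$ and assigns zero outside the
level-$H$ BH set. Under superuniform nulls and PRDS, its sFDR is at most
$\alpha|N|/m$. For every $m$,
\[
 \Lip(a)\leq\frac1w+\kappa\Bigl(\frac1e+\gamma\Bigr).
\]
\end{theorem}

\begin{proof}
\emph{Structure.} For fixed $b$, induction in \eqref{eq:recursion} shows
that $a_{(j)}$ is a convex combination of $f_1,\ldots,f_j$, with
coefficients depending only on $b$. Thus $a_{(j)}\in[0,1]$, and
$a_{(j)}=1$ for $j\leq K_\beta$. For $j>K_H$ we have $f_j=b_j=0$, so
$a_{(j)}=0$.

If $p_{(j)}=p_{(j+1)}$, then $f_j=f_{j+1}$, and $\kappa\geq1$ gives
$g_j/j\leq g_{j+1}/(j+1)$. Hence $b_j=b_{j+1}$, and
\eqref{eq:recursion} gives $a_{(j+1)}=a_{(j)}$. The rule is therefore
equivariant, and Lemma~\ref{lem:ranks} is available.

For $K\in\{0,\ldots,m\}$, let $a^K$ be the output of
\eqref{eq:recursion} with $f_j$ replaced by $\one\{j\leq K\}$. If
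$\Lambda$ is log-uniform on $[\beta,\beta e^w]$, then
$f_j=\Prob_\Lambda(j\leq K_\Lambda)$. By linearity,
\begin{equation}\label{eq:mixture}
 a_{(j)}=\E_\Lambda\bigl[a_j^{K_\Lambda}\bigr].
\end{equation}
We have $a^0=0$. For $K\geq1$, put $S_j=\sum_{i\leq j}a_i^K$. Then
$a_j^K=1$ for $j\leq K$, while for $j>K$,
\begin{equation}\label{eq:product}
 S_j=K\prod_{i=K+1}^{j}\frac{1+ib_i}{1+(i-1)b_i},\qquad
 a_j^K=\frac{b_jS_{j-1}}{1+(j-1)b_j}.
\end{equation}
These expressions are nondecreasing in $b$. Since $f$ and $b$ are
nonincreasing in $p$, so is the rule.

\emph{Validity.} We bound the shares of all the vectors in
\eqref{eq:mixture} by one certificate. Define
\[
 \Phi_j=\prod_{k=j+1}^m\frac{1+(k-1)b_k}{1+kb_k},\qquad
 Y_j=\frac{\Phi_j}{1+jb_j},\qquad
 z_j=\Phi_j-\Phi_{j-1}=b_jY_j,
\]
with $Y_{m+1}=1$ and $b_{m+1}=z_{m+1}=0$. For $1\leq j\leq m$,
\[
 Y_j(1+jb_j)=\Phi_j=Y_{j+1}(1+jb_{j+1}).
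\]
Since $b_j\geq b_{j+1}$, this gives
$Y_{j+1}-Y_j=j(z_j-z_{j+1})\geq0$, with strict inequality only if
$b_j>b_{j+1}$. For $u\in(0,1)$ let $k_u=\#\{j\leq m:Y_j<u\}$. Then
\begin{equation}\label{eq:layers}
 z_j=\sum_{k=j}^m\frac{Y_{k+1}-Y_k}{k}
 =\int_0^1\frac{\one\{j\leq k_u\}}{1\vee k_u}\dd u.
\end{equation}
If $k_u=k\geq1$, then $Y_k<Y_{k+1}$, so $b_k>b_{k+1}$. This forces
$g_k>0$ and hence $p_{(k)}<Hk/m$. Each $Y_j$ is nonincreasing in $b$,
so $k_u$ is nonincreasing in $p$. Apply \eqref{eq:BR} with
$V=1\vee k_u$ and integrate over $u$. By \eqref{eq:layers},
\begin{equation}\label{eq:zbound}
 \E[z_{\operatorname{rank}(i)}]\leq H/m\qquad(i\in N).
\end{equation}

Now let $K=K_\lambda\geq1$ with $\lambda\leq\beta e^w$. The choice of
$\kappa$ gives $Kb_K\geq g_K\geq G$. By \eqref{eq:product},
$S_j/S_m=\Phi_j$ for $j\geq K$. Thus $a_j^K/S_m=z_j$ for $j>K$, and for
$j\leq K$,
\[
 \frac{a_j^K}{S_m}=\frac{\Phi_K}{K}
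 =\Bigl(1+\frac1{Kb_K}\Bigr)z_K\leq\Bigl(1+\frac1G\Bigr)z_j.
\]
Therefore $a_j^K\leq(1+1/G)z_j\,s(a^K)$ for every $j$, and this also
holds for $K=0$. Averaging as in \eqref{eq:mixture} gives
$a_{(j)}\leq(1+1/G)z_j\,s(a)$. With \eqref{eq:zbound}, the sFDR is at
most $(1+1/G)H|N|/m=\alpha|N|/m$.

\emph{Sensitivity.} Suppose $\|\log p-\log p'\|_\infty\leq\eta$.
Replacing $f$ by $f'$ with $b$ fixed changes $a_{(j)}$ by at most
$\eta/w$. For the change in $b$, note that
$g_k'+\gamma\leq e^{\kappa\eta}(g_k+\gamma)$. Hence
$b_i'\leq b_i(\kappa\eta)$, where
\[
 b_i(t)=e^tb_i+(e^t-1)\frac{\gamma}{i},\qquad
 \frac{\mathrm d}{\mathrm dt}b_i(t)=b_i(t)+\frac\gamma i .
\]
For $t>0$, the vector $b(t)$ is positive and nonincreasing in $i$. We
claim that at every such vector, for $j>K\geq1$,
\begin{equation}\label{eq:derivatives}
 \sum_i b_i\frac{\partial a_j^K}{\partial b_i}\leq\frac1e,
 \qquad
 \sum_i\frac1i\frac{\partial a_j^K}{\partial b_i}\leq1.
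\end{equation}

For the first bound, put $c_K=0$ and $c_i=1/b_i$ for $i>K$. Then
\eqref{eq:product} reads $a_j^K=\prod_{i=K}^{j-1}\rho_i$, where
$\rho_i=(i+c_i)/(i+c_{i+1})\in(0,1]$. When $b$ is multiplied by $e^t$,
the derivative of $\log\rho_i$ at $t=0$ is
\[
 \frac{i}{i+c_i}-\frac{i}{i+c_{i+1}}
 =\frac{i}{i+c_i}(1-\rho_i)\leq\log\frac1{\rho_i}.
\]
The first sum is therefore at most $a_j^K\log(1/a_j^K)\leq1/e$.

For the second bound, put $\mu_i=S_i/i$, so that $\mu_K=1$. For
$K<i<j$,
\[
 \frac1i\frac{\partial\log a_j^K}{\partial b_i}
 =\frac1{i(1+ib_i)(1+(i-1)b_i)}
 \leq\frac1{i(1+(i-1)b_i)}
 =1-\frac{\mu_i}{\mu_{i-1}}\leq\log\frac{\mu_{i-1}}{\mu_i}.
\]
Also $a_j^K\leq\mu_{j-1}$ and
$j^{-1}\partial a_j^K/\partial b_j\leq\mu_{j-1}$. The second sum is thus
at most $\mu_{j-1}\{1+\log(1/\mu_{j-1})\}\leq1$.

Integrating \eqref{eq:derivatives} along $b(t)$ and using monotonicity
gives $a_j^K(b')-a_j^K(b)\leq\kappa(1/e+\gamma)\eta$. The coordinates
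with $K=0$ or $j\leq K$ do not depend on $b$. Exchange $p$ and $p'$ for
the reverse bound, average by \eqref{eq:mixture}, and apply
Lemma~\ref{lem:ranks}.
\end{proof}

\begin{corollary}[A dimension-free bound]\label{cor:upper}
For all $m$, all $\alpha\in(0,1)$, and $0<\eps\leq1$,
\[
 L_m(\alpha,\eps)\leq\frac{3+2\log(1+12/\eps)}{\eps}.
\]
As $\eps\downarrow0$,
$L_m(\alpha,\eps)\leq(1/e+o(1))\,\eps^{-1}\log(1/\eps)$, uniformly in
$m$ and $\alpha$.
\end{corollary}
\begin{proof}
First take $(w,G,\gamma)=(\eps/3,3/\eps,1/4)$. The denominator of
$\kappa$ is $2\eps/3-\log(1+\eps/3)\in[\eps/3,2\eps/3]$, so
$1\leq\kappa\leq(3/\eps)\log(1+12/\eps)$. Now use $3(1/e+1/4)<2$.
For the second claim, put $\ell=\log(1/\eps)$ and take
$(w,G,\gamma)=(\eps/\sqrt\ell,\ell/\eps,1/\ell)$. Then
$\kappa=(1+o(1))\ell/\eps$ and $1/w=o(\ell/\eps)$.
\end{proof}

At $\beta=.8\alpha$, the baseline of Example~\ref{ex:stablebh}, the first
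bound is below $50$.

\section{A lower bound under PRDS}\label{sec:lower}

The difficult inputs contain two groups of small p-values. A
\emph{core}, making up a fraction $\theta$ of them, lies on the
level-$\beta$ BH line. The others form a tied \emph{cluster} that
enters BH at level $\beta e^\delta$. The core receives one. If
$T\in[\theta,1]$ is the mean allocation over both groups, define
\[
 h=\frac{1-\theta/T}{1-\theta}\in[0,1],\qquad X=\frac1T-1.
\]
Thus $h$ is the mean cluster allocation divided by $T$. We will use the
identities
\begin{equation}\label{eq:identities}
 \frac\theta T=1-(1-\theta)h,\qquad 1-h=\frac{\theta X}{1-\theta}.
\end{equation}

The proof alternates two moves. Increasing $\delta$ by a small multiple
of $1/\Lip(a)$ lowers $T$ only slightly. Enlarging the core by a factor
$r$ then restores $T$, because validity prevents $h$ from decreasing by
more than $O(\eps)$. After order $\log(1/\eps)$ rounds, the cluster still
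receives a substantial allocation, so it cannot have moved much beyond
level $\alpha$.

\subsection{Constraints imposed by validity}

We need the following case of \citet[Theorem~1.1]{Austin16}. For every
$B,\zeta>0$ there is an integer $n_0$ such that, for every $m$ and every
$W:[0,1]^m\to\mathbb R$ that is $B$-Lipschitz in the sup norm, some
$J\subseteq\{1,\ldots,m\}$ with $|J|\leq n_0$ satisfies
\begin{equation}\label{eq:austin}
 \E\bigl|W(U)-\E[W(U)\mid U_J]\bigr|<\zeta,
 \qquad U\sim\operatorname{Unif}[0,1]^m.
\end{equation}

\begin{lemma}[Limiting allocations]\label{lem:profile}
Fix $\alpha\in(0,1)$ and $r>1/(1-\alpha)$. There are
$\eps_0,\theta_*,C>0$, depending only on $(\alpha,r)$, with the following
property. Let $\eps\leq\eps_0$ and
$\liminf_m L_m(\alpha,\eps)<L<\infty$. Let $\Theta\subset(0,\theta_*]$
and $\mathcal D\subset[0,2\eps]$ be finite and nonempty, with
$0\in\mathcal D$. Then there are numbers
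$T(\theta,\delta)\in[\theta,1]$, indexed by $\Theta\times\mathcal D$,
such that:
\begin{enumerate}[label=(\roman*)]
\item $T(\theta,0)=1$ and
$|T(\theta,\delta)-T(\theta,\delta')|\leq L|\delta-\delta'|$;
\item $(e^\delta-1)h(\theta,\delta)\leq e^\eps-1$;
\item $h(r\theta,\delta)\geq h(\theta,\delta)-C\eps$ whenever
$\theta,r\theta\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\pi=\beta r/(r-1)$ and $\sigma=(1+\pi)/2$. Then
$\beta<\pi\leq\alpha r/(r-1)<1$ and
$\beta/\sigma\leq2\alpha/(1+\alpha)<1$. We can therefore choose
$\eps_0\leq1$ and $\theta_*$ so that, for all $\eps\leq\eps_0$,
\begin{equation}\label{eq:room}
 \theta_*\leq\pi/2,\qquad \beta e^{2\eps}/\sigma\leq1-2\theta_*.
\end{equation}
Below, $\eps,L,\Theta,\mathcal D$ are fixed and a new parameter $\tau$
tends to zero.

\emph{Step 1: the p-values.} Put $\theta_0=\min\Theta$,
$y=\beta\tau e^\delta$, and $M=\tau^{-2}\log\{1/(\beta\tau\theta_0)\}$.
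For $u\in[0,1]$ define
\[
 Q_{\theta,\delta}(u)=\min\bigl\{1,\ ye^{M(u-\tau)_+},\
 \beta(u\vee\tau\theta_0)e^{M(u-\tau\theta)_+}\bigr\}.
\]
For small $\tau$, this equals $\beta(u\vee\tau\theta_0)$ on
$[0,\tau\theta]$ and equals one on $[\tau+\tau^2,1]$. It equals $y$
exactly on an interval $[u_0,\tau]$ with
$\tau\theta<u_0\leq\tau\theta+\tau^2$. It is nondecreasing in $u$ and
nonincreasing in $\theta$. Its logarithm is Lipschitz in $u$ and
one-Lipschitz in $\delta$.

Take independent uniforms $U_i$ and p-values
$P_i=Q_{\theta,\delta}(U_i)$. The core is $\{i:U_i\leq\tau\theta\}$ and
the cluster is $\{i:P_i=y\}$.

\emph{Step 2: making the mean allocation deterministic.} For infinitely
many $m$ there is a valid rule $a$ that retains BH at $\beta$ and has
$\Lip(a)\leq L$. Let $\psi$ equal one on $[0,\tau]$ and zero on
$[\tau+\tau^2,1]$, and be linear in between. Define
\[
 W_{\theta,\delta}(U)=\frac1{\tau m}\sum_i\psi(U_i)\,
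 a_i\bigl(Q_{\theta,\delta}(U_1),\ldots,Q_{\theta,\delta}(U_m)\bigr).
\]
This function has a sup-norm Lipschitz bound independent of $m$. Apply
\eqref{eq:austin} to each $W_{\theta,\delta}$ with
$\zeta=\tau/(|\Theta||\mathcal D|)$, and let $J$ be the union of the
resulting sets. Its size is bounded independently of $m$, so we may
choose $m=m(\tau)$ with $|J|+1\leq\tau^2m$. There are then a value $u_J$
and constants $T_\tau(\theta,\delta)$ with
\[
 \sum_{\theta,\delta}\E\bigl[\,|W_{\theta,\delta}-T_\tau(\theta,\delta)|
 \bigm|U_J=u_J\bigr]\leq\tau .
\]
From now on, fix $U_J=u_J$. The conditional means of the
$W_{\theta,\delta}$ lie in $[0,1+2\tau]$. Along a subsequence
$\tau\downarrow0$, each $W_{\theta,\delta}$ therefore converges in
probability to a constant $T(\theta,\delta)\leq1$.

Since $\tau m\to\infty$, the core and cluster have sizes
$\tau m(\theta+o_P(1))$ and $\tau m(1-\theta+o_P(1))$. The set $J$ and
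the two transition intervals contain $o_P(\tau m)$ indices. This gives
the Lipschitz bound in (i).

If the core has $n_c\geq1$ members, multiplying all p-values by
$1\wedge\{n_c/(\tau\theta m)\}=1-o_P(1)$ makes BH reject the whole core
at level $\beta$. Hence the smallest core allocation is $1-o_P(1)$. It
follows that $T\geq\theta$ and that the cluster's total allocation is
$\tau m(T-\theta+o_P(1))$. When $\delta=0$, the same argument applies to
$\{i:U_i\leq\tau\}$ and gives $T=1$. This proves (i).

\emph{Step 3: assigning null labels.} Let $\varphi:[0,\tau]\to[0,1]$ be
measurable. The indices in $J$ are non-null. Independently for each
$i\notin J$, declare $i$ null with probability
\[
 (1-2\tau)\varphi(U_i)\ \text{ if }U_i\leq\tau,\qquad
 0\ \text{ if }\tau<U_i\leq\tau+\tau^2,\qquad
 1\ \text{ otherwise}.
\]
Given the labels, the $U_i$ remain independent. Each $i\notin J$ is null
with probability at least $1-2\tau$. On $[0,\tau]$, the density of a null
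$U_i$ is therefore proportional to $\varphi$ and at most $\varphi$.

Suppose $\tau^{-1}\int_0^{\tau\theta}\varphi\to\nu$ and
$\tau^{-1}\int_{\tau\theta}^{\tau}\varphi\to\bar\nu$. We claim that,
averaging also over the labels,
\begin{equation}\label{eq:loss}
 \liminf_{\tau\downarrow0}\E[\sFDP_N(a(\bm P))]
 \geq\frac{\nu}{T(\theta,\delta)}+\bar\nu\,h(\theta,\delta).
\end{equation}
Discard the allocations of the nulls with $U_i>\tau+\tau^2$. The
remaining total is $\tau m(T+o_P(1))$, and the null allocation in the
core is $\tau m(\nu+o_P(1))$. Given $\bm P$, the allocations are fixed
and the labels are independent. Each cluster member outside $J$ is null
with a common conditional probability tending to $\bar\nu/(1-\theta)$.
By Chebyshev's inequality, the null allocation in the cluster is
$\tau m\{\bar\nu(T-\theta)/(1-\theta)+o_P(1)\}$. Taking the ratio and
using bounded convergence proves \eqref{eq:loss}.

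\emph{Step 4: proof of (ii).} Take $\varphi=\beta$ on $[0,\tau\theta]$,
$\varphi=\beta(e^\delta-\theta)/(1-\theta)$ on
$[\tau\theta+\tau^2,\tau]$, and zero elsewhere. By \eqref{eq:room},
$\varphi\leq1$. For a null $i$ and $x<y$, we have
$\Prob(P_i\leq x)\leq\beta\min\{x/\beta,\tau\theta\}\leq x$. Also
$\Prob(P_i<1)\leq\int\varphi\leq y$. Given any labels, the p-values are
thus independent with superuniform nulls. Validity, \eqref{eq:loss}, and
\eqref{eq:identities} give
\[
 \alpha\geq\frac{\beta\theta}{T}+\beta(e^\delta-\theta)h
 =\beta\{1+(e^\delta-1)h\},
\]
which is (ii).

\emph{Step 5: a PRDS model with two core sizes.} Put $\theta'=r\theta$,
so that $\theta'-\theta=\beta\theta'/\pi$. Let
$I_1=[\tau\theta+\tau^2,\tau\theta']$ and
$I_2=[\tau\theta'+\tau^2,\tau]$. Take $\varphi$ equal to one on $I_1$,
constant on $I_2$, and zero elsewhere, with $\int\varphi=y/\sigma$. By
\eqref{eq:room},
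\begin{equation}\label{eq:half}
 |I_1|\leq\tau\beta\theta'/\pi\leq\tau\beta/2\leq y/(2\sigma),
\end{equation}
and the constant on $I_2$ lies in $[0,1]$ for small $\tau$.
Independently of $U$ and the labels, draw $\Xi\in\{1,2,3\}$ with
probabilities $\pi$, $(1-\pi)/2$, and $(1-\pi)/2$. Set
\[
 P_i=\begin{cases}
 Q_{\theta',\delta}(U_i),&\Xi=1,\\
 Q_{\theta,\delta}(U_i),&\Xi=2,\\
 1,&\Xi=3.
 \end{cases}
\]
Every coordinate is nondecreasing in $\Xi$.

Condition on the labels and let $i$ be null. The event $P_i<y$ requires
$\Xi=1$ and $U_i\in I_1$, in which case $P_i=\beta U_i$. For $x<y$ and
$v=\min\{x/\beta,\tau\theta'\}$,
\[
 \Prob(P_i\leq x)\leq\pi(v-\tau\theta)_+\leq\pi(1-1/r)v=\beta v\leq x.
\]
Also $\Prob(P_i<1)\leq\sigma\int\varphi=y$. Thus $P_i$ is superuniform.

For PRDS, put $t=\Prob(U_i\in I_1\cup I_2)$ and $t_2=\Prob(U_i\in I_2)$.
By \eqref{eq:half}, $t_2\geq t/2$. The conditional probability of
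$\Xi=1$ given $P_i=x$ equals
\[
 1\quad(x<y),\qquad
 \frac{\pi t_2}{\pi t_2+(1-\pi)t/2}\geq\pi\quad(x=y),\qquad
 \frac{\pi(1-t)}{1-\sigma t}\leq\pi\quad(x=1).
\]
No other values of $P_i$ occur, and the conditional probability of
$\Xi=3$ is zero unless $x=1$. Hence the conditional law of $\Xi$ is
stochastically nondecreasing in $x$. The variables $(U_j)_{j\ne i}$ are
independent of $(\Xi,U_i)$, and every $P_j$ is nondecreasing in $\Xi$.
Therefore $\bm P$ is PRDS.

\emph{Step 6: proof of (iii).} Write $T',h'$ for the values at
$(\theta',\delta)$. In state 1, \eqref{eq:loss} applies with
$\nu=\beta\theta'/\pi$ and
$\bar\nu=\beta e^\delta/\sigma-\beta\theta'/\pi$. In state 2, it applies
with $\nu=0$ and $\bar\nu=\beta e^\delta/\sigma$. The loss in state 3 is
nonnegative. With $\omega=(1-\pi)/(1+\pi)$, validity and
\eqref{eq:identities} give
\[
 e^\eps\geq\frac{\theta'}{T'}-\theta'h'
 +e^\delta\{(1-\omega)h'+\omega h\}
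 \geq1-h'+(1-\omega)h'+\omega h=1+\omega(h-h').
\]
Since $\omega$ is bounded below in terms of $(\alpha,r)$, this proves
(iii).
\end{proof}

\subsection{Propagation across scales}

\begin{lemma}[Alternating the two moves]\label{lem:propagate}
Let $r>1$ and $0<d<\tanh\{(\log r)/4\}$. There is $\eta_0>0$ such that
any numbers $T_j,\widetilde T_j\in(0,1]$ with $T_0=1$ and
\[
 \widetilde T_j\geq T_j-d,\qquad
 \frac1{T_{j+1}}-1\leq\frac1r\Bigl(\frac1{\widetilde T_j}-1\Bigr)+\eta_0
 \qquad(0\leq j<n)
\]
satisfy $T_n\geq1/2$.
\end{lemma}
\begin{proof}
Put $T_+=\sqrt r/(1+\sqrt r)$ and $T_-=1/(1+\sqrt r)$. Their difference
is $\tanh\{(\log r)/4\}$, so $1/(T_+-d)-1<1/T_--1=\sqrt r$. Hence
\[
 \eta_0=\frac1{\sqrt r}-\frac1r\Bigl(\frac1{T_+-d}-1\Bigr)>0.
\]
If $T_j\geq T_+$, then $1/T_{j+1}-1\leq1/\sqrt r$, which means
$T_{j+1}\geq T_+$. Induction gives $T_n\geq T_+>1/2$.
\end{proof}

\begin{theorem}[The logarithm is necessary]\label{thm:lower}
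Fix $\alpha\in(0,1)$. Put $\lambda_\alpha=-\log(1-\alpha)$ and
$c_\alpha=\tanh(\lambda_\alpha/4)/\lambda_\alpha$. As $\eps\downarrow0$,
\[
 \liminf_{m\to\infty}L_m(\alpha,\eps)
 \geq(c_\alpha-o(1))\frac{\log(1/\eps)}{\eps}.
\]
\end{theorem}
\begin{proof}
Fix $r>1/(1-\alpha)$, $0<d<\tanh\{(\log r)/4\}$, and $\iota\in(0,1)$.
Put $\ell=\log(1/\eps)$ and $\theta_j=\eps\ell r^j$. Let $n$ be the
largest integer with $\theta_n\leq1/\ell$, so that
$n=(1+o(1))\ell/\log r$. Set $\delta_j=j(1+\iota)\eps/n$ for
$0\leq j\leq n$.

Suppose that $\eps$ is small and
$\liminf_mL_m(\alpha,\eps)<L:=dn/\{(1+\iota)\eps\}$. Apply
Lemma~\ref{lem:profile} to these grids, and put
$T_j=T(\theta_j,\delta_j)$ and
$\widetilde T_j=T(\theta_j,\delta_{j+1})$. Part (i) gives $T_0=1$ and
$\widetilde T_j\geq T_j-d$. Part (iii) and \eqref{eq:identities} give
\[
 X(\theta_{j+1},\delta_{j+1})
 \leq\frac{X(\theta_j,\delta_{j+1})}{r}+\frac{C\eps}{\theta_{j+1}}
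 \leq\frac{X(\theta_j,\delta_{j+1})}{r}+\frac C\ell .
\]
Once $C/\ell\leq\eta_0$, Lemma~\ref{lem:propagate} gives $T_n\geq1/2$.
By \eqref{eq:identities}, $h(\theta_n,\delta_n)\geq1-2/\ell$. Part (ii)
now requires $(1+\iota)\eps(1-2/\ell)\leq e^\eps-1$, which is false for
small $\eps$. Hence
\[
 \liminf_mL_m(\alpha,\eps)\geq
 \frac{d-o(1)}{(1+\iota)\log r}\cdot\frac\ell\eps .
\]
Finally let $\iota\downarrow0$, $d\uparrow\tanh\{(\log r)/4\}$, and
$\log r\downarrow\lambda_\alpha$.
\end{proof}

The constant $c_\alpha$ decreases in $\alpha$, tends to $1/4$ as
$\alpha\downarrow0$, and exceeds $.247$ at $\alpha=1/2$.
Theorem~\ref{thm:lower} and Corollary~\ref{cor:upper} together prove
\eqref{eq:main}.

\section{Independent p-values at small levels}\label{sec:indep}

Dependence was used above to enlarge the core by many hypotheses at
once. At small levels, a single independent null can enlarge it by one.
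For rules that treat the hypotheses symmetrically, this gives the same
rate with an explicit number of hypotheses.

\begin{theorem}[A lower bound under independence]\label{thm:indep}
For every $c<1/4$ there is $\eps_0>0$ with the following property.
Suppose $\eps\leq\eps_0$, $\alpha\leq\eps^2$, and $m\geq\eps^{-2}$. Let
$a$ be a permutation-equivariant rule that retains BH at $\beta$ and
controls sFDR at $\alpha$ for all independent p-values with superuniform
nulls. Then $\Lip(a)\geq c\,\eps^{-1}\log(1/\eps)$.
\end{theorem}

\begin{proof}
Put $\ell=\log(1/\eps)$ and $k=\lfloor1/(\eps\ell)\rfloor$. For
$1\leq j\leq k/2$ and $\delta\in[0,2\eps]$, let $p^{j,\delta}$ consist of
the core $(\beta i/m)_{i\leq j}$, then $k-j$ copies of
$y=\beta ke^\delta/m$, then $m-k$ ones. The core receives one. Let
$T(j,\delta)$ be the mean of the first $k$ allocations, and define
$h_j=h(j,\delta)$ and $X(j,\delta)$ with $\theta=j/k$. Then $T(j,0)=1$,
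and $T(j,\cdot)$ is $\Lip(a)$-Lipschitz.

For $j\geq2$, take $k-1$ non-null p-values fixed at $(\beta i/m)_{i<j}$
and $k-j$ copies of $y$. Each remaining p-value is an independent null.
It equals $\beta j/m$ with probability $\beta j/m$, equals $y$ with
probability $y-\beta j/m$, and otherwise equals one. These nulls are
superuniform. If exactly one is below one, the observed vector is a
permutation of $p^{j,\delta}$ or of $p^{j-1,\delta}$. The two events have
probabilities $\chi\beta j$ and $\chi\beta(ke^\delta-j)$, where
\[
 \chi=\Bigl(1-\frac{k-1}m\Bigr)(1-y)^{m-k}
 \geq1-\frac km-\beta ke^\delta=1-O(\eps/\ell).
\]
Discard the null allocations at p-value one. By equivariance, the stable
FDPs on these events are at least $1/\{kT(j,\delta)\}$ and $h_{j-1}/k$.
Validity and \eqref{eq:identities} therefore give, uniformly in $j$ and
$\delta$,
\begin{equation}\label{eq:onestep}
 (1-j/k)(h_{j-1}-h_j)+(e^\delta-1)h_{j-1}
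 \leq e^\eps/\chi-1=(1+o(1))\eps.
\end{equation}
In particular, $h_j\geq h_{j-1}-3\eps$. Summing this bound and using
\eqref{eq:identities} gives
\begin{equation}\label{eq:manysteps}
 X(j',\delta)\leq\frac{X(j,\delta)}r+3\eps k
 \leq\frac{X(j,\delta)}r+\frac3\ell
 \qquad(r>1,\ rj\leq j'\leq k/2).
\end{equation}

Fix $r>1$, $0<d<\tanh\{(\log r)/4\}$, and $\iota\in(0,1)$ with
$d/\{(1+\iota)\log r\}>c$. This is possible because $c<1/4$. Put $j_0=1$
and $j_{t+1}=\lceil rj_t\rceil$, and let $n$ be the last index with
$j_n\leq k/\ell^2$. Then $n=(1+o(1))\ell/\log r$. If the conclusion
fails and $\eps$ is small, then $\Lip(a)\leq dn/\{(1+\iota)\eps\}$.

Set $\delta_t=t(1+\iota)\eps/n$. By \eqref{eq:manysteps},
Lemma~\ref{lem:propagate} applies to $T(j_t,\delta_t)$ and
$T(j_t,\delta_{t+1})$. It gives $h_{j_n}\geq1-2/\ell^2$ at
$\delta=(1+\iota)\eps$. At this $\delta$, \eqref{eq:onestep} shows that
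$h_{j-1}\geq1-2/\ell^2$ implies $h_j\geq h_{j-1}+\iota\eps/2$. There are
at least $k/3$ indices in $(j_n,k/2]$. Across them, $h$ increases by at
least $\iota\eps k/6$, which exceeds $2/\ell^2$ for small $\eps$. This
contradicts $h\leq1$.
\end{proof}

\section{When is the logarithm avoidable?}\label{sec:nolog}

Two nearby problems have rate $1/\eps$. The first replaces BH by e-BH
\citep{WR22}, which applies BH to the reciprocals of e-values. For rules
on e-values $x\in[0,\infty)^m$, we measure sensitivity in $\log x$ on
$(0,\infty)^m$. The second problem asks only that the total allocation
match the BH count, as in the same-level obstruction of
\citet{Ramdas26}.

\begin{proposition}[Retaining e-BH, and matching the BH total]
\label{prop:nolog}
Let $m\geq2$.
\begin{enumerate}[label=(\roman*)]
\item Among rules that retain e-BH at $\beta$ and control sFDR at
$\alpha$ for arbitrarily dependent e-values, the infimal sensitivity lies
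in $[(1-1/m)/\eps,\ 1/\eps]$.
\item Among p-value rules that are valid at $\alpha$ and satisfy
$s(a(p))\geq K_\beta(p)$ for all $p$, it lies in
$[(1-1/m)/\eps,\ 6/\eps]$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the lower bounds, fix $\lambda\in(\alpha,1)$ and take the global
null. With probability $\lambda$, let all p-values equal $\lambda$, or
all e-values equal $1/\lambda$. Otherwise let them equal one, or zero,
respectively. Validity forces $s(a)<1$ on the first event, so some
allocation is below $1/m$. Replacing $\lambda$ by $\beta$ in the input
forces every allocation to equal one. Thus
$\Lip(a)\log(\lambda/\beta)\geq1-1/m$. Let $\lambda\downarrow\alpha$.

For (i), let $R_\lambda$ be the e-BH set and put
$a_i=\Prob_\Lambda(i\in R_\Lambda)$, with $\Lambda$ log-uniform on
$[\beta,\alpha]$. This is a ramp of slope $1/\eps$ in the log entry
level, so $\Lip(a)\leq1/\eps$. For $\lambda\leq\alpha$, e-BH satisfies
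$\one\{i\in R_\lambda\}\leq\alpha x_i|R_\lambda|/m$. Averaging gives
$a_i\leq\alpha x_is(a)/m$. Null e-values have mean at most one, so the
sFDR is at most $\alpha$. This last step is the self-consistency
argument of \citet[Section~9]{Ramdas26}.

For (ii), put $\beta'=\sqrt{\alpha\beta}$. Let $\Lambda'$ and $\Lambda$
be log-uniform on $[\beta,\beta']$ and $[\beta',\alpha]$. With
$F_k=\Prob_\Lambda(q_{(k)}\leq\Lambda)$, set $a_{(j)}=tz_j$, where
\[
 t=\sum_k\Prob_{\Lambda'}(q_{(k)}\leq\Lambda'),\qquad
 z_j=\E_\Lambda\left[\frac{\one\{j\leq K_\Lambda\}}{1\vee K_\Lambda}\right]
 =\frac{F_j}j-\sum_{k=j+1}^m\frac{F_k}{k(k-1)}.
\]
Write $K=K_{\beta'}$, so that $K_\beta\leq t\leq K$. If $K=0$, then $a$
vanishes near $p$. Otherwise $\sum_jz_j=1$ and $z_j\leq1/K$. Hence
$a\in[0,1]^m$, $s(a)=t$, and $a_{(j)}/(1\vee s(a))\leq z_j$. The FDR
bound for BH at each level gives validity.

Along a unit-speed segment in $\log p$, each probability above has
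derivative at most $2/\eps$ in absolute value almost everywhere. Only
terms with $k\leq K$ contribute to the derivative of $t$. Only terms with
$k>K$ contribute to that of $z_j$, since the other $F_k$ are at their
maximum. For $K\geq1$ we obtain $|\dot t|\leq2K/\eps$ and
$|\dot z_j|\leq4/(K\eps)$, so $|\dot a_{(j)}|\leq6/\eps$. Tied p-values
receive equal allocations, and Lemma~\ref{lem:ranks} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

A report can keep the discoveries of a slightly more conservative BH
analysis and have sensitivity bounded independently of the number of
hypotheses. Under PRDS, for $\alpha\leq1/2$ and small $\eps$, the
dimension-free guarantee of Lipschitz-BH is within a factor $1.5$ of the
best possible. Proposition~\ref{prop:nolog} shows that the logarithm is
the cost of keeping those particular discoveries at full allocation.
Matching their number is cheaper.

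Several questions remain. We have not determined the exact leading
constant in \eqref{eq:main}. Theorem~\ref{thm:lower} lets $m$ grow before
$\eps$ decreases, and it gives no useful estimate of the $m$ required.
Theorem~\ref{thm:indep} gives an explicit $m$, but needs symmetry and a
small level, so the rate under independence at a fixed level is open.
Both lower bounds use superuniform nulls with atoms. They leave room for
smaller sensitivity in narrower models, such as exactly uniform nulls or
Gaussian statistics.

\end{document}
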